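\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Phases of Ising ferromagnets on arbitrary networks:\\ communities, a phase rule and weak ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.}
We describe the macroscopic equilibrium states of all Ising models with nonnegative pair couplings and nonnegative fields. No assumption is made on the network or the temperature, and no perturbation is added. Up to an error $\eps$ in all block magnetizations, the agents split into at most $K(\eps)$ deterministic communities. The magnetization of each community has a deterministic modulus, and the signs of the communities again follow a ferromagnetic law. This fixes the form of all multi-overlaps: flipping communities is the only way in which a ferromagnet can break replica symmetry.

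At zero field we prove two further results. The first is a phase rule: if the correlation matrix has exactly $k$ macroscopic eigenvalues, then along a subsequence there are exactly $2^k$ phases. The second is a criterion in terms of weak ties. On $V$ agents, if every cut between two macroscopic connected sets carries coupling at least $1000\,V/\log V$ (inverse temperature included), then only the global flip survives. The order $V/\log V$ is optimal.

As an application, the zero-field Hebbian network with $\{0,1\}$ patterns of Barra and Agliari is replica symmetric up to the global flip, for typical patterns, at every temperature and for every dilution exponent $\theta\in[0,1]$. The main tool is a four-replica inequality that holds conditionally on the overlaps.
}

\section{Introduction to order parameters on complex networks}

Here is the plan. This section reviews the problem and the earlier work. Section 2 gives the definitions and states the results. Section 3 is graph-theoretic, and bounds the cuts between large clusters. Section 4 contains the thermodynamics and proves the main theorems. Section 5 discusses their scope.

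Imitative interactions in social and biological networks are commonly modelled by ferromagnets on irregular graphs. Barra and Agliari \cite{BA} generated such graphs by giving the patterns of a Hopfield model the values $0,1$ instead of $\pm1$, which turns frustration into correlated dilution. They argued that dilution of any kind leaves the ferromagnetic character of the equilibrium intact. They proposed magnetizations of subgraphs as order parameters, in place of the multi-overlaps of diluted spin glasses. Their computation assumes replica symmetry.

Every nonnegative coupling matrix is a weighted Hebbian kernel, with one $\{0,1\}$ pattern per link. These claims therefore lead to a question about all ferromagnets. Replica symmetry cannot hold literally in that generality, since two uncoupled magnets flip independently. Is this the only thing that can happen? Could an ordered phase coexist with a disordered one, or two phases with different Edwards--Anderson parameters? Could there be three phases, or six?

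Answers are known when the geometry is under control. On $\mathbb Z^d$ and on amenable transitive graphs, invariant Gibbs states are mixtures of the plus and minus states \cite{Bo,Ra}. For locally tree-like graphs the free energy was computed in \cite{DM}, and the decomposition into two states was obtained in \cite{MMS,BD} under regularity or continuity hypotheses; see \cite{CK} for Erd\H os--R\'enyi graphs. The mean-field free energy is justified in \cite{BM} for graphs of large degree. A rigidity of block magnetizations in the inverse-square chain is used in \cite{Bh}.

Without geometric input, the existing concentration results rely on a field. Chatterjee \cite{Ch} treats Gaussian random fields. Barbier, Chan and Macris \cite{BCM} prove concentration of all multi-overlaps in ferromagnets after adding a small positive field and averaging over its strength. Such a field selects one phase, so it says nothing about which phases coexist. In another direction, Bapst and Coja-Oghlan \cite{BC} showed that every measure on a discrete cube has a regular partition into boundedly many blocks. Their result puts no constraint on the values of the block magnetizations.

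Our starting point is that ferromagnetism supplies a rigid constraint: \emph{the magnetization of a regular block is concentrated on two values $\pm m$}. To prove it we use the change of variables of Ellis and Monroe \cite{EM} for four replicas. The resulting positivity survives conditioning on four combinations of overlaps. On a regular block these combinations nearly determine the four magnetizations, and an inequality in the mean becomes a restriction on the support.

It remains to ask when two communities can flip separately. In the spirit of Granovetter \cite{Gr}, the answer is that the ties between them must be weak. The related percolation problem was studied by Alon, Benjamini and Stacey \cite{ABS}. They proved that the giant cluster is unique on expanders of bounded degree, and suggested that a sublinear bound on the edge boundary should suffice \cite[Section 2.1]{ABS}. We obtain such a bound, of optimal order, for arbitrary weights and degrees.

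\section{The model: Definitions and results}

A \emph{ferromagnet} on $V$ agents is the law on $\{-1,1\}^V$ given by
\begin{equation}
\PP(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i\Big),\qquad J_{ij}=J_{ji}\ge0,\quad h_i\ge0 .
\end{equation}
The inverse temperature is absorbed in $J$ and $h$. Along a sequence of systems all parameters may vary freely. We write $\av{\cdot}$ for the Gibbs average, also over independent replicas $\sigma^1,\sigma^2,\dots$ A \emph{ferromagnetic law} is a marginal of a ferromagnet.

Observables are averaged with a probability vector $\rho$ on the agents. The main case is $\rho_i=1/V$. Agents with $\rho_i=0$ are hidden, and are left out of all sets and partitions below. Put
\[
(f,g)=\sum_i\rho_if_ig_i,\qquad
M_C=\frac1{\rho(C)}\sum_{i\in C}\rho_i\sigma_i,\qquad
R_{1\dots r}(\sigma)=\sum_i\rho_i\sigma_i^1\cdots\sigma_i^r .
\]
For a random vector $x\in\mathbb R^V$ define
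\begin{equation}
\|x\|=\sup_{f\in[-1,1]^V}\E|(f,x)|,
\end{equation}
where $f$ is deterministic. If $s\in[-1,1]^V$ is coupled to $\sigma$, then $\|\sigma-s\|$ controls the magnetization of every fixed macroscopic subgraph. It also controls the multi-overlaps. Indeed, take independent copies of $(\sigma,s)$ and replace one factor at a time, conditioning on the others. This gives
\begin{equation}\label{tel}
\E|R_{1\dots r}(\sigma)-R_{1\dots r}(s)|\le r\|\sigma-s\| .
\end{equation}

\begin{theorem}[Communities]\label{A}
For every $\eps>0$ there is $K(\eps)$ with the following property. For every ferromagnet and every $\rho$ there are a deterministic partition $C_1,\dots,C_K$ with $K\le K(\eps)$, numbers $m_c\in[0,1]$, and signs $\tau\in\{-1,1\}^K$ with a ferromagnetic law, coupled to $\sigma$, such that
\[
\sum_c\rho(C_c)\,\E|M_{C_c}-m_c\tau_c|\le\eps
\qquad\text{and}\qquad \|\sigma-s\|\le\eps ,
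\]
where $s_i=m_c\tau_c$ for $i\in C_c$. In particular, for every $r$,
\[
\E\Big|R_{1\dots r}(\sigma)-\sum_c\rho(C_c)\,m_c^r\,\tau_c^1\cdots\tau_c^r\Big|\le r\eps .
\]
\end{theorem}

This description is complete, in the sense that all such data occur. Given a ferromagnetic law for $\tau$ and numbers $m_c<1$, attach $n$ leaves to each $\tau_c$ with coupling $\operatorname{artanh}m_c$. Spread the weight of class $c$ evenly over its leaves. The law of $\tau$ is unchanged, and $\|\sigma-s\|\le n^{-1/2}$.

Say that a sequence of systems \emph{has $N$ phases} if there are deterministic profiles $s^{(1)},\dots,s^{(N)}\in[-1,1]^V$ and a random label $\kappa$, coupled to $\sigma$, such that
\[
\|\sigma-s^{(\kappa)}\|\to0,\qquad \liminf\Pr(\kappa=a)>0,\qquad
\liminf\sum_i\rho_i|s_i^{(a)}-s_i^{(b)}|>0\quad(a\ne b).
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(\sqrt{\rho_i\rho_j}\av{\sigma_i\sigma_j})$, padded with zeros.

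\begin{theorem}[Phase rule]\label{B}
Consider a sequence of zero-field ferromagnets with $\liminf\lambda_k>0$ and $\lambda_{k+1}\to0$ for some $k\ge1$. Along a subsequence it has $2^k$ phases. Their profiles are
\[
s_i=m_i\,\tau_{c(i)},\qquad \tau\in\{-1,1\}^k,
\]
for deterministic $m_i\in[0,1]$ and $c(i)\in\{1,\dots,k\}$. Moreover, if any sequence of zero-field ferromagnets has $N$ phases, then $N$ is a power of two.
\end{theorem}

Thus, when finitely many eigenvalues are macroscopic, the two-point function alone counts the phases.

For the next result take $\rho_i=1/V$. The weight of a cut $(S,S^c)$ is $\sum_{i\in S,\,j\notin S}J_{ij}$. Let $W_\eps$ be the least weight of a cut such that each side contains a set of at least $\eps V$ agents which is connected in the graph $\{J_{ij}>0\}$. Put $W_\eps=\infty$ if there is no such cut.

\begin{theorem}[Weak ties]\label{C}
Consider zero-field ferromagnets with $V\to\infty$ and uniform $\rho$. Suppose that for every $\eps>0$,
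\begin{equation}\label{cut}
W_\eps\ge 1000\,V/\log V\qquad\text{for all large }V .
\end{equation}
Then there are deterministic $m_i\in[0,1]$ and a single uniform sign $\tau$ with $\|\sigma-\tau m\|\to0$. In particular, for every $r\ge1$,
\begin{equation}\label{RS}
\E\Big|R_{1\dots r}(\sigma)-\tau^1\cdots\tau^r\,\frac1V\sum_im_i^r\Big|\to0 .
\end{equation}
The statement is false if $1000$ is replaced by $1/9$.
\end{theorem}

If $W_\eps\gg V/\log V$ for all $\eps$, the conclusion holds at every inverse temperature $\beta>0$, critical or not. Its case $r=1$ is the two-peak law for the magnetization, the peaks being allowed to coincide.

Finally, consider the network of \cite{BA}. Fix $\alpha,\beta,\gamma>0$ and $\theta\in[0,1]$, with $\gamma\le2$ if $\theta=0$. Let $L=\lfloor\alpha V\rfloor$, and let the $\xi_i^\mu\in\{0,1\}$ be independent with mean $p=\gamma/(2V^\theta)$. Put
\begin{equation}\label{hebb}
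J_{ij}=\frac{\beta}{\alpha V^{2-2\theta}}\sum_{\mu=1}^L\xi_i^\mu\xi_j^\mu,\qquad h=0,\qquad \rho_i=1/V .
\end{equation}

\begin{corollary}\label{D}
For the model \eqref{hebb} there are $m_i=m_i(\xi)\in[0,1]$ and a uniform sign $\tau$ such that $\|\sigma-\tau m\|\to0$ in probability over the patterns. Hence \eqref{RS} holds in probability.
\end{corollary}

\section{The emergent clusters}

In this section $h=0$. For $q\in\{1,2\}$, define a random multigraph with $\omega_e\in\{0,1,2,\dots\}$ edges on each pair $e$ by
\begin{equation}
\phi_q(\omega)\propto q^{k(\omega)}\prod_e\frac{(qJ_e)^{\omega_e}}{\omega_e!} .
\end{equation}
Here $k(\omega)$ is the number of clusters. We write $C_u$ for the cluster of $u$.

Call a multigraph \emph{Poisson} if its multiplicities are independent Poisson variables. Then $\phi_1$ is Poisson, and describes independent percolation with edge probabilities $1-e^{-J_e}$. The measure $\phi_2$ is the random-cluster representation of the ferromagnet, and we use the two halves of the Edwards--Sokal coupling \cite{ES}:
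\begin{itemize}
\item giving independent uniform signs to the clusters produces $\sigma\sim\PP$;
\item given $\sigma$, the multigraph is Poisson with rates $2J_{ij}\mathbf 1\{\sigma_i=\sigma_j\}$.
\end{itemize}
In both cases, therefore, $\phi_q$ is a mixture of Poisson multigraphs.

\begin{proposition}\label{ties}
Let $q\in\{1,2\}$ and $w=1000\,V/\log V$. Call a pair $(x,y)$ \emph{bad} if $C_x\ne C_y$ and every cut separating $C_x$ from $C_y$ has weight at least $w$. For independent uniform agents $x,y$, the probability that $(x,y)$ is bad is $O(V^{-1/20})$, uniformly in $J$.
\end{proposition}

As in \cite{ABS}, we play an upper bound on the number of pivotal edges against a way of creating them. Short paths are not available here, and we use flows instead.

\subsection{Bridges}

If $u,v$ are in the same cluster, let $b(u,v)$ be the number of single edges whose removal disconnects them. Otherwise let $b(u,v)=0$. We call these edges bridges. They are linearly ordered from $u$ to $v$. For a cluster $C$ put
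\[
g(C)=1+\max_{u,v\in C}b(u,v)\le|C|,\qquad\text{and let}\qquad \Gamma=\sum_Cg(C)^{6/5}.
\]
The first lemma is a form of the fluctuation bound of Aizenman, Kesten and Newman \cite{AKN}.

\begin{lemma}\label{akn}
In any Poisson multigraph, fix $u$ and an integer $s\ge1$, and let $X_s=\min(|C_u|,s)$. Then
\[
\E\Big[\sum_vb(u,v);\ |C_u|\le s\Big]\le\sqrt s\;\E X_s .
\]
\end{lemma}

\begin{proof}
Let $r_e$ be the rates, ignoring pairs of rate zero, and put $p_e=1-e^{-r_e}$. Let $F(t)$ be the mean of $X_s$ at rates $tr_e$. Since $\Pr(\omega_e=1)=r_ee^{-r_e}$, Russo's formula reads
\[
F'(1)=\E\sum_{e:\,\omega_e=1}\big(X_s(\omega)-X_s(\omega-e)\big).
\]
The sum is nonnegative, and equals $\sum_vb(u,v)$ when $|C_u|\le s$.

To bound $F'(1)$, explore $C_u$. At each step, take an unexamined pair $e$ joining a discovered vertex to an undiscovered one, and reveal $I_e=\mathbf 1\{\omega_e>0\}$. Stop when no such pair remains or when $s$ vertices have been discovered. Exactly $X_s-1$ of the examined pairs have $I_e=1$. Differentiating the probability of each transcript gives
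\[
F'(1)=\E[X_s\Xi],\qquad \Xi=\sum_{e\text{ examined}}\frac{r_e}{p_e}(I_e-p_e).
\]
The terms of $\Xi$ are martingale differences with conditional variances $r_e^2(1-p_e)/p_e$. These are at most $p_e$, because $r\le2\sinh(r/2)$. Hence $\E\Xi^2\le\E X_s$. As $\E X_s^2\le s\,\E X_s$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{gam}
In any Poisson multigraph on $V$ vertices, $\Pr(\Gamma>76V)=O(V^{-1/20})$, uniformly in the rates.
\end{lemma}

\begin{proof}
Write $g=g(C_u)$. Since $b$ satisfies the triangle inequality on $C_u$, some $v$ has $b(u,v)\ge(g-1)/2$. The far endpoints of the bridges from $u$ to $v$ realize the values $1,\dots,b(u,v)$ of $b(u,\cdot)$. So $\sum_{v'}b(u,v')\ge(g^2-1)/8$, and Lemma \ref{akn} gives
\[
\E[g^2;\,|C_u|\le s]\le9\sqrt s\,\E X_s .
\]
Also $\Pr(|C_u|>s/2)\le2\,\E X_s/s$. By H\"older's inequality,
\begin{equation}\label{dy}
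\E\big[g^{6/5};\ s/2<|C_u|\le s\big]\le9^{3/5}2^{2/5}s^{-1/10}\,\E X_s\le5s^{-1/10}\,\E X_s .
\end{equation}
Let $s_0$ be the power of two in $[\sqrt V,2\sqrt V)$. Summing \eqref{dy} over powers of two $s>s_0$, we see that the clusters larger than $s_0$ contribute to $\E\Gamma$ the amount
\[
\sum_u\E\big[g(C_u)^{6/5}/|C_u|;\ |C_u|>s_0\big]=O(Vs_0^{-1/10})=O(V^{19/20}).
\]
Their contribution to $\Gamma$ thus exceeds $V/2$ with probability $O(V^{-1/20})$.

For the other clusters, reveal $D_1,D_2,\dots$, where $D_j$ is the cluster of the first vertex not yet revealed. Given the past, the multigraph on the remaining vertices is Poisson. Since $5\sum_{n\ge0}2^{-n/10}<75$, the bound \eqref{dy} shows that
\[
Y_j=g(D_j)^{6/5}\mathbf 1\{|D_j|\le s_0\}-75\min(|D_j|,s_0)
\]
has nonpositive conditional mean. Moreover $\sum_jY_j^2\le75^2s_0^{7/5}V=O(V^{17/10})$. Apply Chebyshev's inequality to the martingale obtained by centring the $Y_j$. It gives $\sum_jY_j\le V/2$ outside an event of probability $O(V^{-3/10})$. The clusters of size at most $s_0$ then contribute at most $75V+V/2$.
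\end{proof}

\subsection{Chains of ties and flows}

\begin{proof}[Proof of Proposition \ref{ties}]
Both lemmas hold uniformly in the rates. Hence, under $\phi_q$,
\begin{equation}\label{two}
\sum_{x,y}\E\,b(x,y)\le V^{5/2},\qquad \Pr(\Gamma>76V)=O(V^{-1/20}).
\end{equation}
Fix $x,y$. A \emph{chain} in $\omega$ is a sequence of pairs $\chi=(e_0,\dots,e_\ell)$, with $\ell\ge0$, such that $e_i$ joins $D_i$ to $D_{i+1}$, where $C_x=D_0,D_1,\dots,D_{\ell+1}=C_y$ are distinct clusters. Let $\pi(n)=n^{-6/5}/12$, so that $\sum_{n\ge1}\pi(n)\le1/2$. Define
\[
U(\omega)=\sum_\chi\ \prod_{i=0}^\ell J_{e_i}\prod_{i=1}^\ell\pi(g(D_i)).
\]

\emph{Upper bound.} Let $\omega'$ be $\omega$ with one edge added on each pair of $\chi$. Each new edge merges two clusters, so $\phi_q(\omega')=\phi_q(\omega)\prod_iJ_{e_i}$. In $\omega'$ the new edges are bridges between $x$ and $y$. Let $n_0<\dots<n_\ell$ be their ranks among all such bridges.

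The bridges strictly between $e_{i-1}$ and $e_i$ are those separating two vertices of $D_i$ in $\omega$. So $n_i-n_{i-1}\le g(D_i)$, and $\pi(g(D_i))\le\pi(n_i-n_{i-1})$. The pair $(\omega,\chi)$ is determined by $\omega'$ and the ranks. Summing over $n_0$ and over the gaps, we get
\begin{equation}\label{up}
\E\,U\le\E\,b(x,y)\sum_{\ell\ge0}2^{-\ell}=2\,\E\,b(x,y).
\end{equation}

\emph{Lower bound.} Suppose that $(x,y)$ is bad in $\omega$. Contract every cluster, and give each pair $e$ joining two clusters the capacity $J_e$. By the max-flow min-cut theorem there is an acyclic flow $f$ of value $w$ from $C_x$ to $C_y$ with $f_e\le J_e$. Let $f(D)$ be the flow through the cluster $D$.

Start at $C_x$ and choose each outgoing pair with probability proportional to its flow. This produces a random chain. It visits an intermediate cluster $D$ with probability $f(D)/w$, and its law $\nu$ satisfies
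\[
\prod_{i=0}^\ell f_{e_i}=w\,\nu(\chi)\prod_{i=1}^\ell f(D_i).
\]
We apply Jensen's inequality, and then the bound $a\log(at)\ge-1/(\mathrm et)$, valid for $a\ge0$ and $t>0$:
\begin{align*}
U(\omega)&\ge w\sum_\chi\nu(\chi)\prod_{i=1}^\ell f(D_i)\pi(g(D_i))\\
&\ge w\exp\Big(\frac1w\sum_{D\ne C_x,C_y}f(D)\log\big[f(D)\pi(g(D))\big]\Big)
\ \ge\ w\exp\Big(-\frac{12\,\Gamma}{\mathrm e\,w}\Big).
\end{align*}
If $\Gamma\le76V$, this is at least $wV^{-0.34}\ge V^{3/5}$.

By \eqref{two} and \eqref{up}, a uniform pair is bad while $\Gamma\le76V$ with probability at most $2V^{5/2-2-3/5}=2V^{-1/10}$. The second bound in \eqref{two} completes the proof.
\end{proof}

Suppose that two clusters have size at least $\eps V$ and that $W_\eps\ge w$. Then a uniform pair is bad with conditional probability at least $\eps^2$. We conclude:
\begin{equation}\label{uniq}
\text{under \eqref{cut}, the second largest cluster of $\phi_q$ has size $o(V)$ in probability.}
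\end{equation}
For $q=1$ this is a sublinear condition of the kind suggested in \cite{ABS}.

\subsection{Bottlenecks in the thermodynamic limit}\label{bott}

We first show that the order $V/\log V$ cannot be lowered. Take two hubs, each with $\lfloor V/4\rfloor$ leaves. Put $\ell=\lceil4\log V\rceil$, and join the hubs by $n=\lfloor(V-4)/(2\ell)\rfloor$ internally disjoint paths of $\ell$ edges. Leave the remaining agents isolated, and give every edge coupling $1$.

For large $V$, every connected set of size $\eps V$ contains a hub. Hence $W_\eps\ge n\ge V/(9\log V)$. The effective coupling between the hubs is $n\operatorname{artanh}\big((\tanh1)^\ell\big)$, which tends to $0$ because $(\tanh1)^4<1/\mathrm e$. So the product of the magnetizations of the two sets of leaves converges in law to $\pm(\tanh1)^2$, with equal probabilities. If $\|\sigma-\tau m\|\to0$ held, this product would concentrate. This proves the last assertion of Theorem \ref{C}.

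The Hebbian graph, in contrast, has no bottleneck.

\begin{lemma}\label{heb}
In the model \eqref{hebb}, for every $\eps>0$ there is $c>0$ such that $W_\eps\ge cV$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $\theta<1$, and fix a cut with both sides of size at least $\eps V$. By the Chernoff bound, a pattern has fewer than $\eps pV/2$ ones on some side with probability at most $\eta=2e^{-\eps pV/8}$, and $\eta\to0$. The probability that this happens for at least half of the patterns, for some such cut, is at most $2^V2^L\eta^{L/2}\to0$. Otherwise every such cut has weight at least $L\beta\eps^2\gamma^2/(32\alpha)$.

Let $\theta=1$, and consider the bipartite graph joining $i$ to $\mu$ when $\xi_i^\mu=1$. This is an inhomogeneous random graph with an irreducible two-type kernel. We use the stability theorem of Bollob\'as, Janson and Riordan \cite[Section 3.2]{BJR}. It provides a constant $r\ge0$ and, for each $\eta>0$, a number $\delta>0$ such that the following holds with probability tending to one. After any deletion of at most $\delta V$ vertices, followed by any addition or deletion of at most $\delta V$ edges, the largest component has size between $(r-\eta)V$ and $(r+\eta)V$.

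Take $\eta=\eps/3$, and suppose that a cut in the definition of $W_\eps$ has weight less than $\delta V\beta/\alpha$. Then fewer than $\delta V$ patterns have ones on both sides. Deleting them leaves a component of size at least $(r-\eta)V$, all of whose agents lie on one side. The other side contains a connected set of at least $\eps V$ agents. Adding at most one edge to the original bipartite graph now creates a component of size at least $(r-\eta+\eps)V>(r+\eta)V$. This is a contradiction.
\end{proof}

\section{Thermodynamics}

\subsection{A four-replica inequality}

For $x\in\mathbb R^4$ introduce the Ellis--Monroe coordinates \cite{EM}
\begin{align*}
A_1&=x_1+x_2+x_3+x_4,& A_2&=x_1+x_2-x_3-x_4,\\
A_3&=x_1-x_2+x_3-x_4,& A_4&=-x_1+x_2+x_3-x_4 .
\end{align*}
Define
\begin{align}
B(x)&=A_1A_2A_3A_4=2\sum_{a<b}x_a^2x_b^2-\sum_ax_a^4-8x_1x_2x_3x_4,\\
T(x)&=\big(x_1x_2+x_3x_4,\ \ x_1x_3+x_2x_4,\ \ x_1x_4+x_2x_3,\ \ x_1x_2x_3x_4\big).
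\end{align}
The polynomial $B$ is symmetric and even. Let $M^a=\sum_i\rho_i\sigma_i^a$ be the magnetization of replica $a$, and put
\[
\bar T=\sum_i\rho_i\,T(\sigma_i^1,\dots,\sigma_i^4)=(R_{12}+R_{34},\ R_{13}+R_{24},\ R_{14}+R_{23},\ R_{1234}).
\]

\begin{lemma}\label{four}
For every zero-field ferromagnet and every function $\Phi\ge0$,
\[
\big\langle\Phi(\bar T)\,B(M^1,M^2,M^3,M^4)\big\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
Write $A_{l,i}=A_l(\sigma_i^1,\dots,\sigma_i^4)$. The sixteen states of a site are of two kinds.
\begin{itemize}
\item If $\sigma_i^1\sigma_i^2\sigma_i^3\sigma_i^4=1$, exactly one $A_{l,i}$ is nonzero, and it equals $\pm4$.
\item If $\sigma_i^1\sigma_i^2\sigma_i^3\sigma_i^4=-1$, then $(A_{l,i}/2)_l$ ranges over the group of the eight sign vectors with product $+1$.
\end{itemize}
Condition on all the moduli $|A_{l,i}|$. They determine the kind of each site, and hence the last coordinate of $T$ at that site. The other three coordinates are linear combinations of the $A_{l,i}^2$; for instance, $x_1x_2+x_3x_4=(A_1^2+A_2^2-A_3^2-A_4^2)/8$. So $\bar T$ is fixed by the conditioning.

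Under the uniform measure on spins, conditioned in this way, the sites are independent. Every monomial in $(A_{l,i})_l$ has nonnegative mean: it is a nonnegative multiple of a character of a finite group of signs. The Gibbs weight of the four replicas is
\[
\exp\Big(\frac14\sum_{i<j}J_{ij}\sum_lA_{l,i}A_{l,j}\Big),
\]
which is a power series with nonnegative coefficients. Also, $B(M^1,\dots,M^4)=\prod_l\sum_i\rho_iA_{l,i}$ is a polynomial with nonnegative coefficients. Its conditional Gibbs average is therefore nonnegative.
\end{proof}

If the overlaps factorize, then $\bar T$ becomes $T(M^1,\dots,M^4)$, and the inequality becomes a condition on the law of one magnetization. This condition has only the obvious solutions.

\begin{lemma}\label{supp}
Let $\nu$ be a symmetric probability measure on $[-1,1]$. Suppose that
\[
\int\Phi(T(x))B(x)\,d\nu^{\otimes4}(x)\ge0\qquad\text{for every continuous }\Phi\ge0 .
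\]
Then $\nu$ is supported on $\{-m,m\}$ for some $m\ge0$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the support of $\nu$, and $m=\max\Sigma$. We may assume $m>0$.

\emph{Step 1. For each $x\in\Sigma^4$ there is $y\in\Sigma^4$ with $T(y)=T(x)$ and $B(y)\ge0$.} Otherwise $T(x)$ lies outside the compact set $T(\Sigma^4\cap\{B\ge0\})$. Choose $\Phi$ vanishing on this set and positive at $T(x)$. The integrand is then nonpositive on $\Sigma^4$ and negative near $x$, which is a contradiction.

\emph{Step 2. If $u,v\in\Sigma$ satisfy $u>0$, $v\ne0$ and $(3u+v)(u-v)^3<0$, then $v>0$ and $u\sqrt{u/v}\in\Sigma$.} Take $x=(u,u,u,v)$, for which $B(x)=(3u+v)(u-v)^3<0$. Let $y$ be given by Step 1.

Label the edge $ab$ of the complete graph on four vertices by $y_ay_b$. In each of the three perfect matchings, the two labels have sum $u^2+uv$ and product $u^3v$. So they are $u^2$ and $uv$. The three edges labelled $u^2$, one from each matching, form a triangle or a star.

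If they form a triangle, then $y$ is a permutation of $\pm x$. This is impossible, because $B(y)\ge0>B(x)$. So they form a star, say with centre $4$, and $y_1y_2=y_1y_3=y_2y_3=uv$. Hence $y_1=y_2=y_3$ and $uv=y_1^2>0$. Finally $|y_4|=u^2/\sqrt{uv}=u\sqrt{u/v}$, and $\Sigma$ is symmetric.

\emph{Step 3.} Step 2 with $v=-m$ shows that $\Sigma$ has no point in $(0,m/3)$. So $\Sigma$ has a least positive point $u$. If $u<m$, Step 2 with $v=m$ produces a smaller positive point. Therefore $\Sigma\subset\{-m,0,m\}$.

\emph{Step 4.} The set $T(\Sigma^4)$ is now finite, so we may take $\Phi$ to agree on it with the indicator of the origin. We have $T(x)=0$ exactly when at most one coordinate of $x$ is nonzero, and then $B(x)=-\sum_ax_a^4$. With $\nu_0=\nu(\{0\})<1$, the hypothesis gives $-4\nu_0^3(1-\nu_0)m^4\ge0$. Hence $\nu_0=0$.
\end{proof}

\subsection{The order parameters and their rigidity}

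For a set $C$ of agents define
\[
\delta(C)=\sup_{f\in[-1,1]^V}\Big\langle\Big|\frac1{\rho(C)}\sum_{i\in C}\rho_if_i(\sigma_i-M_C)\Big|\Big\rangle,
\qquad
\Delta(C)=\Big\langle\Big||M_C|-\av{|M_C|}\Big|\Big\rangle .
\]
The first quantity measures how far $C$ is from being a regular block. The second measures the fluctuations of the modulus of its magnetization.

\begin{proposition}[Rigidity]\label{rig}
For every $\eta>0$ there is $\delta_0>0$ such that, for every ferromagnet, every $\rho$ and every $C$,
\[
\delta(C)\le\delta_0\quad\Longrightarrow\quad\Delta(C)\le\eta .
\]
\end{proposition}

\begin{proof}
Restricting $\rho$ to $C$ and normalizing it, we may assume $\rho(C)=1$. We may also assume $h=0$. Indeed, replacing the fields by couplings $h_i$ to one more hidden spin multiplies $\sigma$ by an independent uniform sign. This changes neither $\delta(C)$ nor $\Delta(C)$.

If the claim fails, there is a sequence with $\delta(C)\to0$ and $\Delta(C)>\eta$. Along a subsequence, the law of $M=M_C$ converges to a symmetric measure $\nu$. Apply \eqref{tel} with $s_i=M$ for all $i$. It shows that $\bar T-T(M^1,\dots,M^4)\to0$ in $L^1$. For continuous $\Phi$ we may thus pass to the limit in Lemma \ref{four}, and $\nu$ satisfies the hypothesis of Lemma \ref{supp}. So $|M|$ converges in law to a constant. Hence $\Delta(C)\to0$, a contradiction.
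\end{proof}

Regular blocks are found by the usual energy increment argument, as in \cite{BC}. For a partition $\mathcal P$, let $\sigma^{\mathcal P}$ be the vector equal to $M_C$ on each $C\in\mathcal P$. Let
\[
\mathcal E(\mathcal P)=\sum_{C\in\mathcal P}\rho(C)\av{M_C^2}\in[0,1].
\]
Then $\|\sigma-\sigma^{\mathcal P}\|\le\sum_C\rho(C)\delta(C)$. If $\mathcal Q$ refines $\mathcal P$, then
\begin{equation}\label{pyth}
\mathcal E(\mathcal Q)-\mathcal E(\mathcal P)=\sum_{C\in\mathcal P}\ \sum_{D\in\mathcal Q,\,D\subset C}\rho(D)\av{(M_D-M_C)^2}.
\end{equation}

\begin{lemma}\label{reg}
For every $\eta>0$ there is $N(\eta)$ such that, in every ferromagnet, every partition $\mathcal P$ has a refinement $\mathcal Q$ with
\[
|\mathcal Q|\le N(\eta)|\mathcal P|
\qquad\text{and}\qquad
\sum_{D\in\mathcal Q}\rho(D)\big(\delta(D)+\Delta(D)\big)\le\eta .
\]
\end{lemma}

\begin{proof}
By convexity, the supremum in $\delta(C)$ is attained at some $f$ with values $\pm1$. Split each cell $C$ according to the sign of its own optimal $f$. By \eqref{pyth} and the Cauchy--Schwarz inequality, $\mathcal E$ increases by at least
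\[
\sum_C\rho(C)\delta(C)^2\ge\Big(\sum_C\rho(C)\delta(C)\Big)^2 .
\]
So for any $\zeta>0$, after at most $\zeta^{-2}$ rounds we reach a partition with $\sum_D\rho(D)\delta(D)\le\zeta$.

Let $\delta_0\le1$ be given by Proposition \ref{rig} for $\eta/3$, and take $\zeta=\delta_0\eta/3$. The cells with $\delta(D)>\delta_0$ have total weight at most $\eta/3$. All other cells have $\Delta(D)\le\eta/3$. Since $\Delta\le1$ always, the lemma follows.
\end{proof}

\subsection{Communities through hidden spins}

Rigidity allows us to attach a new spin to a block at almost no cost. This is why the signs of the blocks are again ferromagnetic.

\begin{lemma}\label{hub}
In a ferromagnet, let $D_1,\dots,D_K$ be sets of agents. Put $m_c=\av{|M_{D_c}|}$ and $\Delta_*=\sum_c\Delta(D_c)$. For every $t\ge1$ there is $\tau\in\{-1,1\}^K$ with a ferromagnetic law, coupled to $\sigma$, such that for each $c$,
\[
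\E|M_{D_c}-m_c\tau_c|\le\frac1t+3te^{tK}\Delta_* .
\]
If $h=0$, the law of $\tau$ is a marginal of a zero-field ferromagnet.
\end{lemma}

\begin{proof}
Consider the two probability measures
\[
\PP'(\sigma,\tau)\propto\PP(\sigma)\prod_ce^{t\tau_cM_{D_c}},\qquad
\PP''(\sigma,\tau)=\PP(\sigma)\prod_c\frac{e^{t\tau_cM_{D_c}}}{2\cosh(tM_{D_c})} .
\]
The first is a ferromagnet, and the second has marginal $\PP$. The density of $\PP'$ with respect to $\PP''$ is $F/\av F$, where $F=\prod_c\cosh(tM_{D_c})\ge1$. As a function of the moduli $|M_{D_c}|$, $F$ has partial derivatives at most $te^{tK}$. So the total variation distance between $\PP'$ and $\PP''$ is at most
\[
\Big\langle\Big|F-\prod_c\cosh(tm_c)\Big|\Big\rangle\le te^{tK}\Delta_* .
\]
Under $\PP''$,
\[
\E\big|M_{D_c}-|M_{D_c}|\tau_c\big|\le\sup_{x\ge0}2xe^{-2tx}\le1/t .
\]
Replacing $|M_{D_c}|$ by $m_c$ costs at most $\Delta_*$. Finally, couple the signs drawn from $\PP''$ optimally with signs having the marginal law under $\PP'$. This costs at most $2te^{tK}\Delta_*$.
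\end{proof}

To use the lemma we need $\Delta_*$ small compared with a function of $K$. We arrange this by choosing one representative subcell in each cell, a device taken from \cite{AFKS}.

\begin{proof}[Proof of Theorem \ref{A}]
Let $\eps\le1$. Put $t=1/\eps$ and $\eta(k)=\eps^2/(kte^{tk})$. Start from the trivial partition $\mathcal P_0$. Let $\mathcal P_{j+1}$ be the refinement of $\mathcal P_j$ given by Lemma \ref{reg} with parameter $\eta(|\mathcal P_j|)$. For some $j\le\eps^{-2}$ we have $\mathcal E(\mathcal P_{j+1})-\mathcal E(\mathcal P_j)\le\eps^2$.

Write $\mathcal P=\mathcal P_j$, $\mathcal Q=\mathcal P_{j+1}$, $K=|\mathcal P|$ and $\eta=\eta(K)$. The number $K$ is bounded in terms of $\eps$ alone. By \eqref{pyth},
\begin{equation}\label{near}
\sum_{C\in\mathcal P}\ \sum_{D\in\mathcal Q,\,D\subset C}\rho(D)\av{|M_D-M_C|}\le\eps .
\end{equation}
Consequently $\|\sigma-\sigma^{\mathcal P}\|\le\|\sigma-\sigma^{\mathcal Q}\|+\eps\le2\eps$.

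Call $C\in\mathcal P$ heavy if $\rho(C)\ge\eps/K$. The other cells have total weight at most $\eps$. For them take $m_C=0$, and let $\tau_C$ be an isolated spin. In each heavy $C$ choose the cell $D_C\in\mathcal Q$ that minimizes
\[
\av{|M_D-M_C|}/\eps+\Delta(D)/\eta .
\]
By \eqref{near} and Lemma \ref{reg}, the $\rho$-average of this quantity over all cells of $\mathcal Q$ is at most $2$. Therefore
\[
\sum_{C\text{ heavy}}\rho(C)\av{|M_{D_C}-M_C|}\le2\eps,\qquad
\sum_{C\text{ heavy}}\Delta(D_C)\le\frac{2\eta K}{\eps}=\frac{2\eps}{te^{tK}} .
\]
Lemma \ref{hub}, applied to the sets $D_C$, gives numbers $m_C$ and ferromagnetic signs $\tau_C$ with $\E|M_{D_C}-m_C\tau_C|\le7\eps$. Altogether,
\[
\sum_{C\in\mathcal P}\rho(C)\,\E|M_C-m_C\tau_C|\le10\eps,\qquad\|\sigma-s\|\le12\eps .
\]
Replace $\eps$ by $\eps/12$. The statement on multi-overlaps follows from \eqref{tel}.
\end{proof}

\subsection{Counting phases through the correlation matrix}

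\begin{proof}[Proof of Theorem \ref{B}]
\emph{Reduction to $k$ modes.} The $\lambda_l$ are the eigenvalues of the operator $G$ on $L^2(\rho)$ with kernel $\av{\sigma_i\sigma_j}$. This operator satisfies $(f,Gf)=\av{(f,\sigma)^2}$. Let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions. The eigenvalue equation gives $|\psi_l(i)|\le1/\lambda_l$.

Put $\psi(i)=(\psi_1(i),\dots,\psi_k(i))$ and $X=\big((\psi_l,\sigma)\big)_{l\le k}$. Then $|X|\le1$ by Bessel's inequality. The projection $y_i=\psi(i)\cdot X$ of $\sigma$ satisfies
\begin{equation}\label{proj}
\|\sigma-y\|\le\sqrt{\lambda_{k+1}}\to0 .
\end{equation}
Pass to a subsequence along which $X$ converges in law to some $X^\infty$, and the distribution of $\psi(i)$ under $\rho$ converges to a compactly supported measure $\Lambda$. The vector $X^\infty$ is symmetric and has nondegenerate covariance. The second-moment matrix of $\Lambda$ is the identity, so its support spans $\mathbb R^k$.

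\emph{Each direction is two-valued.} Fix $z\ne0$ in the support of $\Lambda$, and let $D^z=\{i:|\psi(i)-z|<r\}$. Let $r\to0$ so slowly that $\sqrt{\lambda_{k+1}}/\rho(D^z)\to0$. By \eqref{proj}, uniformly in $f\in[-1,1]^V$,
\[
\Big\langle\Big|\frac1{\rho(D^z)}\sum_{i\in D^z}\rho_if_i(\sigma_i-z\cdot X)\Big|\Big\rangle\le r+\frac{\sqrt{\lambda_{k+1}}}{\rho(D^z)}\to0 .
\]
Hence $M_{D^z}-z\cdot X\to0$ in $L^1$, and $\delta(D^z)\to0$. By Proposition \ref{rig}, $\Delta(D^z)\to0$. So $|z\cdot X^\infty|$ is almost surely a constant $m(z)$, and $0<m(z)\le1$.

\emph{All sign patterns occur.} Let $\mathcal U$ be the set of the vectors $z/m(z)$, and take distinct $u_1,\dots,u_K\in\mathcal U$. The variables $\tau_c^\infty=u_c\cdot X^\infty$ are signs. No two of them are almost surely equal, since the covariance of $X^\infty$ is nondegenerate. Apply Lemma \ref{hub} to the corresponding sets $D^z$, with $t\to\infty$ slowly. It shows that the law $\nu$ of $\tau^\infty$ is a limit of marginals of zero-field ferromagnets.

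A ferromagnet satisfies the lattice condition $\nu(a\vee b)\nu(a\wedge b)\ge\nu(a)\nu(b)$. This condition is preserved by taking marginals \cite{KR}, and by taking limits. View the support of $\nu$ as a family of subsets of $\{1,\dots,K\}$. It is closed under unions and intersections by the lattice condition, and under complements by symmetry. It also separates points. So it contains every subset.

It follows that the $\tau_c^\infty$ are linearly independent, and hence so are the $u_c$. As $\mathcal U$ spans $\mathbb R^k$, we conclude that $\mathcal U=\{u_1,\dots,u_k\}$ is a basis. Moreover, all $2^k$ values of $\tau^\infty$ have positive probability.

\emph{The profiles.} The measure $\Lambda$ is carried by the union of the segments $[0,1]u_c$. Let $m_iu_{c(i)}$ be a point of this union nearest to $\psi(i)$, and put $\tau_c=\sgn(u_c\cdot X)$. Then
\[
\sum_i\rho_i|\psi(i)-m_iu_{c(i)}|\to0,\qquad \E|u_c\cdot X-\tau_c|\to0 .
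\]
With \eqref{proj}, this gives $\|\sigma-s\|\to0$ for $s_i=m_i\tau_{c(i)}$. Each segment contains a nonzero point of the support of $\Lambda$, so $\liminf\sum_{i:\,c(i)=c}\rho_im_i>0$ for each $c$. The $2^k$ profiles are therefore separated, and the first assertion is proved.

\emph{Powers of two.} Suppose that a sequence has $N$ phases. We claim that $\lambda_{N+1}\to0$. Otherwise, along a subsequence, $\lambda_{N+1}$ is bounded below. Choose a unit vector $f$ in the span of $\psi_1,\dots,\psi_{N+1}$ orthogonal to all $N$ profiles. Its entries are uniformly bounded, so $\E|(f,\sigma)|\to0$. Since $|(f,\sigma)|\le1$, this contradicts $(f,Gf)\ge\lambda_{N+1}$.

So along a subsequence either $\lambda_1\to0$, and there is one phase with profile $0$, or the first assertion applies. In both cases there are $2^k$ phases for some $k\ge0$.

It remains to see that the number of phases is well defined. Given two descriptions, realize their labels $\kappa,\tilde\kappa$ on one space with $\sigma$, so that $\|s^{(\kappa)}-\tilde s^{(\tilde\kappa)}\|\to0$. Testing with $f=\sgn(s^{(a)}-\tilde s^{(b)})$ gives
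\[
\Pr(\kappa=a,\ \tilde\kappa=b)\sum_i\rho_i|s_i^{(a)}-\tilde s_i^{(b)}|\to0 .
\]
Thus every profile of either description is asymptotically close to a profile of the other. Since the profiles within each description are separated, $N=2^k$.
\end{proof}

\subsection{Replica symmetry in the absence of bottlenecks}

\begin{proof}[Proof of Theorem \ref{C}]
Use the Edwards--Sokal coupling. Let $\mathcal C$ be the largest cluster, with ties broken by a fixed rule, and let $\tau$ be its sign. Given $\omega$, the variable $(f,\sigma-\tau\mathbf 1_{\mathcal C})$ is centred. For $f\in[-1,1]^V$, its variance is at most the size of the second largest cluster divided by $V$. By \eqref{uniq},
\[
\|\sigma-\tau\mathbf 1_{\mathcal C}\|\to0 .
\]
We still have to replace the random vector $\mathbf 1_{\mathcal C}$ by a deterministic one. This is where rigidity is needed.

Fix $\eta>0$, and let $\mathcal Q$ be the refinement of the trivial partition given by Lemma \ref{reg}. Put $m_i=\av{|M_D|}$ for $i\in D\in\mathcal Q$. With $x_D=|\mathcal C\cap D|/|D|\ge0$, we have
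\[
\big|M_D-\tau|M_D|\big|\le2|M_D-\tau x_D|,\qquad
\rho(D)\,\E|M_D-\tau x_D|\le\|\sigma-\tau\mathbf 1_{\mathcal C}\| .
\]
Therefore
\[
\|\sigma-\tau m\|\le\sum_{D}\rho(D)\big(\delta(D)+\Delta(D)\big)+2N(\eta)\|\sigma-\tau\mathbf 1_{\mathcal C}\|\le\eta+o(1).
\]
Letting $\eta\to0$ slowly proves the first assertion, and \eqref{RS} follows from \eqref{tel}. Optimality was shown in Section \ref{bott}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{D}]
By Lemma \ref{heb}, there is a sequence $\eps_V\to0$ such that $W_{\eps_V}\ge1000\,V/\log V$ with probability tending to one. Since $W_\eps$ is nondecreasing in $\eps$, Theorem \ref{C} applies to every sequence of pattern matrices chosen from these events. Its conclusion thus holds uniformly on them.
\end{proof}

\section{Conclusion}

The proposal of \cite{BA}, that magnetizations of subgraphs can replace multi-overlaps, holds for every pair ferromagnet with nonnegative fields. The appropriate subgraphs are the communities of Theorem \ref{A}, which differ from the family used in \cite{BA}. Each of them carries one deterministic number and one random sign. At zero field, the signs reduce to a single one unless the network has a macroscopic bottleneck of weight below $1000\,V/\log V$.

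The sign of the couplings is essential. Consider a Hopfield model with three $\pm1$ patterns, in which each of the eight strings is carried by $V/8$ agents. At low temperature it has six phases, namely the patterns and their opposites \cite{AGS}. By Theorem \ref{B}, no zero-field ferromagnet reproduces this, whatever the number of hidden agents.

Our results concern macroscopic observables at equilibrium. They do not describe metastable states or critical fluctuations, and they do not compute the numbers $m_i$. Two quantitative questions remain. Proposition \ref{rig} is proved by compactness, so we have no explicit bound on $K(\eps)$. The best constant in Theorem \ref{C} is located only between $1/9$ and $1000$.

\end{document}
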